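\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{claim}{Claim}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{openproblem}{Open problem}

\newcommand{\LTT}{\textnormal{\textsc{LearningTreeTransformations}}}
\newcommand{\NP}{\ensuremath{\mathsf{NP}}}
\newcommand{\PTIME}{\ensuremath{\mathsf{PTime}}}
\newcommand{\rw}{\rightsquigarrow}
\newcommand{\lst}[1]{\langle #1\rangle}
\newcommand{\proofstep}[1]{\par\smallskip\noindent\textbf{#1}}

\title{Learning Tree Pattern Transformations:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given pairs $(t_1,t_1^\star),\dots,(t_n,t_n^\star)$ of trees, do $r$ rewriting
rules suffice to turn every $t_i$ into $t_i^\star$ within $s$ steps? The main
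theorem of Neider, Sabellek, Schmidt, Vehlken, and Zeume (ICDT 2025) states that
this question is \NP-complete (i)~for $s=1$ and (ii)~for $s=3$ and $r=2$.

We give a short proof of (i) that works directly for binary trees over two
labels. It also works for $r=1$, a case that was left open. Part (ii) cannot be
proved as stated, because it is false: two rules and three steps suffice for
\emph{every} input. In its place we show that, for fixed $s,r\ge1$, the problem
is trivial if $s\ge3$ and $r\ge2$, and \NP-hard otherwise.
\end{abstract}

\section{Introduction}

A collection of edits to trees, such as corrections to formulas written by
students, is easier to understand once it has been summarised by a few rules.
Neider et al.~\cite{NSSVZ} proposed \emph{tree pattern transformations} as a
language for such rules and studied the following problem, given here in its
decision version.

\begin{center}
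\begin{tabular}{rp{0.76\textwidth}}
\textit{Problem:} & \LTT\\
\textit{Input:} & Example pairs $(t_1,t_1^\star),\dots,(t_n,t_n^\star)$ of trees,
  a step bound $s$, and a rule bound $r$.\\
\textit{Question:} & Are there at most $r$ transformations with which every
  target $t_i^\star$ is reachable from its source $t_i$ in at most $s$ steps?
\end{tabular}
\end{center}

Their main theorem \cite[Theorem~4]{NSSVZ} states \NP-completeness in two cases.
The first is $s=1$, where hardness holds already for binary trees over a binary
alphabet. The second is $s=3$ and $r=2$, and is meant to show that fixing both
parameters does not help. We address two questions:
\begin{enumerate}
  \item[(i)] Is there a simpler reason why the problem is hard?
  \item[(ii)] For which fixed values of $s$ and $r$ is it hard?
\end{enumerate}

\paragraph*{Contributions}
We prove the first case at full strength by a short reduction from graph
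colouring (Section~\ref{sec:hard}). The proof in~\cite{NSSVZ} reduces from
\textsc{VertexCover} with one label per edge and distinguishes three kinds of
useful rules. It then encodes labels by trees, after which the argument has to be
repeated. Our proof has a single construction and does not classify rules. In each
example one token is moved, and we only ask where a rule takes this token from.
The same proof gives hardness for $s=r=1$, so no second reduction is needed to
fix both parameters. Neider et al.\ ask whether this case is in \PTIME{}
\cite[Section~5]{NSSVZ}; it is not, unless $\PTIME=\NP$.

We do not prove the second case: \emph{it is false}. For $s=3$ and $r=2$ all
instances are positive, and we write down a solution
(Section~\ref{sec:trivial}). These two arguments settle both parts of the
published theorem. As a supplement, we show that hardness holds for all fixed
$s,r\ge1$ that our counterexample does not cover (Section~\ref{sec:extension}).

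\paragraph*{Related work}
The closest work is~\cite{NSSVZ} itself. We use none of its results, but two of
its ideas. One is to trace a variable in the head of a rule back to a position in
the source tree, as is done in the \textsc{VertexCover} reduction. The other
comes from \cite[Section~4]{NSSVZ}, where a stronger language with
\emph{interval variables} is shown to explain any data by writing down all
targets and then selecting one. What we add is that one more step makes this
selection possible in the basic language. Reductions from colouring problems with
an example for each vertex are classical in learning theory, see Pitt and
Valiant~\cite{PV}.

In a study on machine-checking complexity results, Senellart and Gnatenko
\cite[Appendix~G]{SG} point out that, for $s=3$ and $r=2$, an argument for
membership in \NP{} is missing and several steps of the hardness proof do not
hold as written. We are not aware of an earlier refutation of the statement.

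\paragraph*{Outline}
Section~\ref{sec:definitions} fixes notation. Section~\ref{sec:learning} treats
the two cases of the published theorem, and Section~\ref{sec:extension} the
remaining parameters. The only external result we need is that
$k$-colourability of graphs is \NP-hard for every fixed $k\ge3$
\cite[Problem~GT4]{GJ}.

\section{Trees, Patterns, and Transformations}
\label{sec:definitions}

We recall the language of~\cite{NSSVZ} in term notation.

\paragraph*{Trees and patterns}
Trees are finite, ordered, and labelled over an alphabet $\Sigma$. The tree with
root label $a$ and subtrees $t_1,\dots,t_k$ is written $a(t_1,\dots,t_k)$, or just
$a$ if $k=0$. Nodes are strings: the root is $\varepsilon$, and the children of
$p$ are $p0,p1,\dots$. The subtree of $t$ at $p$ is $t|_p$.

In a \emph{pattern}, any node may carry a \emph{node variable} in place of a
label, and a leaf may also carry a \emph{tree variable}. A \emph{substitution}
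$\theta$ replaces node variables by labels and tree variables by trees. It turns
a pattern $\sigma$ into a tree $\sigma\theta$, called an \emph{instance}
of~$\sigma$. The letter $Y$, with or without indices, always denotes a tree
variable.

\paragraph*{Transformations}
A \emph{transformation} $\rho\colon\sigma\rw\sigma^\star$ has a pattern $\sigma$
as its \emph{body} and a pattern $\sigma^\star$ as its \emph{head}. The head may
use only variables of the body, but need not use all of them. If
$t|_p=\sigma\theta$, then $\rho$ can be \emph{applied at $p$}, which replaces
this subtree by $\sigma^\star\theta$.\footnote{In~\cite{NSSVZ} this is phrased
in terms of matches. A match of $\sigma$ with root $p$ corresponds to the
substitution that reads off the label or subtree at which each variable is
matched. As in Figure~1 and throughout that paper, a tree variable matches an
arbitrary subtree, and every other pattern node matches only nodes with the same
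number of children.} The result of such a \emph{step} is determined by $t$,
$\rho$, and $p$. A set of transformations \emph{explains} $(t,t^\star)$ in $s$
steps if some sequence of at most $s$ steps with these transformations leads from
$t$ to $t^\star$.

\paragraph*{Lists}
Our constructions use the usual encoding of lists as binary trees. For a fixed
label $a$, let
\[
  \lst{e_1,\dots,e_k\mid e} := a(e_1,a(e_2,\dots a(e_k,e)\dots))
  \qquad\text{and}\qquad
  \lst{e_1,\dots,e_k} := \lst{e_1,\dots,e_k\mid a}.
\]
We call the $e_i$ the \emph{entries} and $e$ the \emph{tail}. Passing to the
subtree at node $1^j$ skips the first $j$ entries.

\section{The Complexity of Learning Tree Pattern Transformations}
\label{sec:learning}

The following theorem strengthens the first case of \cite[Theorem~4]{NSSVZ} and
corrects the second.

\begin{theorem}\label{thm:main}
\LTT{} is
\begin{enumerate}
  \item \NP-complete for $s=1$, whether $r$ is part of the input or fixed to any
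    value $r\ge1$; and
  \item trivial for $s\ge3$ and $r\ge2$, in the sense that every instance is
    positive.
\end{enumerate}
\end{theorem}

For membership in \NP{} when $s=1$, note that at most one transformation is used
per pair. Its body has an instance inside the source and its head has one inside
the target, so neither is larger than the input. We can therefore guess the
transformations and the nodes at which they are applied, and check the results in
polynomial time. The rest of the theorem is proved in
Propositions~\ref{prop:hard} and~\ref{prop:trivial}.

\subsection{Learning with One Step Is Hard}
\label{sec:hard}

\begin{proposition}\label{prop:hard}
For $s=1$ and every fixed $r\ge1$, \LTT{} is \NP-hard on binary trees over the
alphabet $\{a,b\}$.
\end{proposition}

\begin{proof}
We reduce from $3r$-colourability. Let $G$ be a simple graph on
$V=\{1,\dots,n\}$. There will be one example per vertex, and the node at which a
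transformation is applied will act as a colour.

\proofstep{Construction.}
A \emph{table} is a list of rows, each of which is a list with $n$ entries. The
node at which entry $u$ of row $i$ is rooted is called \emph{cell} $(i,u)$. For
$v\in V$, let $t_v$ be the table with eight rows in which
\begin{itemize}
  \item cell $(3,v)$ holds the \emph{token} $b(a,a)$;
  \item cell $(3,u)$ holds the leaf $b$, for each neighbour $u$ of $v$; and
  \item all other cells hold the leaf $a$.
\end{itemize}
Obtain $t_v^\star$ from $t_v$ by exchanging the contents of cells $(3,v)$ and
$(6,v)$. The examples are the pairs $(t_v,t_v^\star)$ for $v\in V$, and they can
be computed in polynomial time.

\proofstep{Correctness.}
A graph is $3r$-colourable if and only if its vertices can be covered by $r$ sets
that induce $3$-colourable subgraphs. So it suffices to prove the following.

\begin{claim}
Let $S\subseteq V$. A single transformation can explain all pairs
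$(t_v,t_v^\star)$ with $v\in S$ in one step if and only if $G[S]$ is
$3$-colourable.
\end{claim}

Let $c\colon S\to\{1,2,3\}$ be a proper colouring. As the body, take a table with
six rows whose cells and whose tail hold pairwise distinct tree variables. Obtain
the head from it by exchanging the variables in cells $(c(u),u)$ and
$(c(u)+3,u)$, for all $u\in S$.

For $v\in S$, apply this transformation to $t_v$ at node $1^{3-c(v)}$. This skips
at most two of the eight rows, so the body matches. In each column $u\in S$, the
step exchanges the contents of rows $i$ and $i+3$ of $t_v$, where
$i=3+c(u)-c(v)\ge1$. For $u=v$ this is the required exchange. For $u\ne v$ both
cells hold $a$, because $i+3>3$, and because $i=3$ implies that $u$ is not a
neighbour of $v$. Hence the result is $t_v^\star$.

Conversely, suppose that $\rho\colon\sigma\rw\sigma^\star$ turns $t_v$ into
$t_v^\star$ when applied at node $p_v$, for each $v\in S$. Rows $3$ and $6$ both
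change, so $p_v$ lies above both, that is, $p_v\in\{\varepsilon,1,11\}$. We show
that $v\mapsto p_v$ is a proper colouring.

Assume that $u,v\in S$ are adjacent and $p_u=p_v=p$. Cell $(6,v)$ has two
children in $t_v^\star$ and none in $t_u^\star$. The trees $t_v^\star|_p$ and
$t_u^\star|_p$ are instances of $\sigma^\star$, so their shapes can differ only
at or below its tree variables. Hence this cell is a node $pqw$ such that
$\sigma^\star$ has a tree variable at $q$. The same variable occurs in $\sigma$,
say at $q'$. Thus every application of $\rho$ at $p$ copies the subtree at
$pq'w$ into cell $(6,v)$. For $t_v$ the copied subtree is the token, which occurs
only once in $t_v$, so $pq'w$ is cell $(3,v)$. In $t_u$ this cell holds $b$.
But cell $(6,v)$ of $t_u^\star$ holds $a$, a contradiction.
\end{proof}

\begin{example}
Let $G$ be the path with edges $\{1,2\}$ and $\{2,3\}$. Writing $\bullet$ for the
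token and omitting the other rows, which contain only $a$, the examples are
\[
\begin{array}{c|cc|cc|cc}
 & t_1 & t_1^\star & t_2 & t_2^\star & t_3 & t_3^\star\\ \hline
\text{row }3 & \lst{\bullet,b,a} & \lst{a,b,a} & \lst{b,\bullet,b} & \lst{b,a,b}
             & \lst{a,b,\bullet} & \lst{a,b,a}\\
\text{row }6 & \lst{a,a,a} & \lst{\bullet,a,a} & \lst{a,a,a} & \lst{a,\bullet,a}
             & \lst{a,a,a} & \lst{a,a,\bullet}
\end{array}
\]
The colouring $c(1)=c(3)=1$, $c(2)=2$ gives a transformation that exchanges rows
$2$ and $5$ in the middle column, and rows $1$ and $4$ in the outer columns. It
is applied to $t_2$ after skipping one row. There it moves the token from row $3$
to row $6$, while in the outer columns it exchanges two copies of $a$ in rows $2$
and $5$. For $t_1$ and $t_3$, two rows are skipped. \qed
\end{example}

\subsection{Learning with Three Steps and Two Transformations Is Trivial}
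\label{sec:trivial}

\begin{proposition}\label{prop:trivial}
For all pairs $(t_1,t_1^\star),\dots,(t_n,t_n^\star)$ of trees, there are two
transformations that explain every pair in three steps. They can be computed in
polynomial time.
\end{proposition}

\begin{proof}
One transformation writes down all targets. The other selects the $n$-th entry of
a list, and is used twice.

\proofstep{Construction.}
Let $L_i:=\lst{t_i^\star,\dots,t_i^\star}$ be the list of $n$ copies of
$t_i^\star$, and define
\[
  \rho_{\mathrm{write}}\colon\;
    Y\rw\lst{\underbrace{a,\dots,a}_{n-1},L_1,\dots,L_n}
  \qquad\text{and}\qquad
  \rho_{\mathrm{select}}\colon\;
    \lst{Y_1,\dots,Y_n\mid Y}\rw Y_n .
\]

\proofstep{Correctness.}
Apply $\rho_{\mathrm{write}}$ at the root of $t_i$. Once $i-1$ entries of the
resulting list are skipped, the $n$-th remaining entry is $L_i$. So applying
$\rho_{\mathrm{select}}$ at node $1^{i-1}$ gives
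\[
  \lst{\underbrace{a,\dots,a}_{i-1}\mid L_i}
  \;=\;
  \lst{\underbrace{a,\dots,a}_{i-1},
       \underbrace{t_i^\star,\dots,t_i^\star}_{n}} .
\]
Since $1\le i\le n$, the $n$-th entry of this list is $t_i^\star$. Applying
$\rho_{\mathrm{select}}$ at the root therefore yields $t_i^\star$.
\end{proof}

\begin{example}
For $n=2$ we have $\rho_{\mathrm{select}}\colon a(Y_1,a(Y_2,Y))\rw Y_2$, and the
two sequences of steps are
\[
  t_1\rw\lst{a,L_1,L_2}\rw\lst{t_1^\star,t_1^\star}\rw t_1^\star
  \qquad\text{and}\qquad
  t_2\rw\lst{a,L_1,L_2}\rw\lst{a,t_2^\star,t_2^\star}\rw t_2^\star .
\]
The middle step is applied at the root in the first sequence, and at its right
child in the second. \qed
\end{example}

As there are no negative instances with $s=3$ and $r=2$, no reduction from
\textsc{3SAT} to such instances can be correct.\footnote{If malformed input
strings are counted as negative instances, the problem becomes a syntax check,
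whose \NP-hardness would imply $\PTIME=\NP$.} Restricting to binary trees does
not help: for binary examples, both transformations and all intermediate trees
are binary.

The argument in the arXiv version of~\cite{NSSVZ} breaks at statement~($2'$) of
Appendix~A.2, according to which every solution has a transformation whose body
and head are both small. Its justification assumes that a transformation
mentioning the labels of one example is of no use for the others. However, a head
may mention the labels of all examples, since later steps can delete the unwanted
ones. This is what $\rho_{\mathrm{write}}$ and $\rho_{\mathrm{select}}$ do.

\section{Extending the Hardness Result}
\label{sec:extension}

Theorem~\ref{thm:main} does not depend on this section. Here we show that
hardness returns as soon as either parameter in the case $s=3$, $r=2$ is lowered.

\begin{proposition}\label{prop:rest}
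Fix $s\ge2$ and $r\ge1$ such that $s=2$ or $r=1$. Then \LTT{} is \NP-hard. If
$r=1$, it is \NP-complete.
\end{proposition}

\begin{proof}
We use the following size bound twice. A step whose head has at most $N$ nodes
enlarges a tree by a factor of at most $N$, because each node of the head
contributes at most as many nodes as the replaced subtree had.

Let $r=1$. If any step is needed, then the body has an instance inside some
source and the head has one inside some target. For an input of size $M$, both
thus have at most $M$ nodes, and intermediate trees have at most $M^{s+1}$ nodes.
All of these can be guessed, which gives membership in \NP.

For hardness we extend the reduction of Proposition~\ref{prop:hard}, using up the
additional steps by asking for the same change in $s$ places.

\proofstep{Construction.}
Let $N$ be one more than the largest size of the trees $t_v$ and $t_v^\star$. Put
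$K:=rN^s$ and $m:=s^{s+2}K^s+1$. For $I\subseteq[m]:=\{1,\dots,m\}$, let
$T_{v,I}$ have an $a$-labelled root with $m$ subtrees, of which the $j$-th is
$t_v^\star$ if $j\in I$ and $t_v$ otherwise. This tree has at most $mN$ nodes.
Keep the pairs $(t_v,t_v^\star)$, and add the pairs $(T_{v,\emptyset},T_{v,I})$
for all $v\in V$ and all $I$ with $|I|=s$. This takes polynomial time, as $s$ and
$r$ are fixed.

\proofstep{Correctness.}
If a set of transformations explains all $(t_v,t_v^\star)$ in one step, then it
explains the added pairs in $s$ steps. Conversely, let $\Gamma$ solve the new
instance, and fix $v$. We show that $\Gamma$ explains $(t_v,t_v^\star)$ in one
step.

For each $I$ of size $s$, choose a sequence of at most $s$ steps from
$T_{v,\emptyset}$ to $T_{v,I}$. These $\binom ms$ sequences are distinct. In
them, once the preceding steps are known, there are at most $mN^s$ candidates for
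the node of the next step:
\begin{itemize}
  \item If $s=2$, each step is the first or the last one. Its node belongs to
    $T_{v,\emptyset}$ or $T_{v,I}$, and hence to $T_{v,\emptyset}$ or
    $T_{v,[m]}$. This leaves at most $2mN\le mN^2$ nodes.
  \item If $r=1$, the only head has an instance inside $t_v^\star$, because
    $t_v\ne t_v^\star$. By the size bound, each step is applied to a tree with at
    most $mN\cdot N^{s-1}$ nodes.
\end{itemize}
So there are at most $Km$ choices for a step, and at most $r\le K$ for a step at
the root. Accounting also for the length of the sequence and the index of a root
step, the number of chosen sequences with a step at the root is at most
\[
  s^2\,K\,(Km)^{s-1} \;<\; (m/s)^s \;\le\; \binom ms .
\]
Hence some sequence has no step at the root. Each of its at most $s$ steps
affects only one of the $m$ subtrees, and $s$ subtrees have to change. Each of
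these is therefore turned from $t_v$ into $t_v^\star$ by exactly one step.
\end{proof}

Unlike the reduction of Proposition~\ref{prop:hard}, this one uses trees that are
not binary.

\section{Summary and Perspectives}

For fixed $s,r\ge1$, learning tree pattern transformations is \NP-hard if
$s\le2$ or $r=1$, and trivial otherwise. Both sides rest on the freedom to choose
where a transformation is applied. With one step, this choice can encode a
colour. With three steps, it can select any entry from a list of all targets.

For two steps and several transformations we have proved only a lower bound. A
head used only in first steps need not fit into any input tree, so our size
argument does not apply.

\begin{openproblem}
Does \LTT{} belong to \NP{} for $s=2$ and $r\ge2$?
\end{openproblem}

The solution in Proposition~\ref{prop:trivial} merely stores the data, and it
depends on discarding large subtrees. Applications with several steps should
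exclude it, for example by bounding the size of transformations or by forbidding
them to drop variables.

\begin{openproblem}
What is the complexity for $s=3$ and $r=2$ if every variable of a body must also
occur in the corresponding head?
\end{openproblem}

\end{document}
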